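# On Region Merging: The Statistical Cost of Ties in Fast Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical region merging tests couples of adjacent pixels by increasing grey-level difference. These differences are small integers, so ties decide most of the order, and a radix sort leaves ties in scanning order. We ask what this costs in an image of $n$ pixels showing a well-contrasted noisy object on a noiseless background, when the noise can produce every grey level. For a rectangle whose i.i.d. noise satisfies a percolation condition, we show that the background swallows the top $\exp(\Theta(\sqrt{\ln n}))$ rows, away from the other three sides. For general shapes and independent noise, no tie rule fixed in advance erodes the object deeper than $\exp(\mathcal O(\sqrt{\ln n}\,(\ln\ln n)^2))$, so scanning is nearly the worst such rule. Shuffling the ties takes linear time and brings the depth down to $\mathcal O(\ln^3 n)$.

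## 1. Introduction

Region merging builds a segmentation through local decisions that are never undone, so its result depends on the order of these decisions. The algorithm PSIS of Nock and Nielsen [1, 2], later developed into statistical region merging [3], sorts the couples of adjacent pixels by grey-level difference and submits them in turn to a statistical test. Its error bounds in [2, 3] assume an ideal order, in which the tests inside two true regions precede the tests between them. Sorting is offered as an approximation of that order. It is supported in [2, Figure 3] by a comparison with a plain scan of the image, which finds almost no regions.

Sorting, however, does not determine an order. An image with $n$ pixels and $g$ grey levels has about $2n$ couples and only $g$ possible differences. The radix sort proposed in [2] is stable. If the couples are listed by scanning the image, each bucket is therefore processed in the very order that performed so badly. Does this matter, and what should be done with ties?

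Order dependence is a known issue in seeded region growing [4], and randomized region merging has been used to build consensus segmentations [5]. Some methods are provably insensitive to ties, either always [6] or under a separation condition [7]. Recovery guarantees also exist for quite different estimators, such as dyadic CART [8]. We know of no earlier quantitative analysis of ties in PSIS.

We study the simplest scene that isolates the question: a noisy object on a noiseless background. The contrast is at least ten times the noise scale, and the noise gives every grey level a positive probability. We measure how deep the background's region eats into the object.

| Tie rule | Depth of erosion | Setting |
|---|---|---|
| Random | $\mathcal O(\ln^3 n)$ | general shape, independent noise |
| Any rule fixed in advance | $\exp(\mathcal O(\sqrt{\ln n}\,(\ln\ln n)^2))$ | general shape, independent noise |
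| Scanning order | $\exp(\Theta(\sqrt{\ln n}))$ | top side of a rectangle, i.i.d. noise, percolation condition |

The last scale has a simple explanation. The test cannot refuse a region with fewer than about $\ln n$ pixels, so the object survives only by growing regions of that size on its own. A scan hands the object to the background a few pixels at a time. It goes on until the noise happens to wall off a patch of area about $\ln n$, and such a wall has length about $\sqrt{\ln n}$.

Section 2 gives the model and Section 3 the properties of the merging predicate. Section 4 reduces the analysis to certain chains of pixels and settles random ties. Section 5 treats fixed tie rules, and Section 6 the scanning order. Section 7 discusses consequences and limits.

## 2. Image Generation Model

The image $I$ is a square of $n$ pixels with grey levels in $\{1,\dots,g\}$. An *edge* is a couple of 4-adjacent pixels, and its *key* is their absolute grey-level difference. Distances and diameters use the maximum norm.

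The *background* $B$ is a connected set of at least $n/2$ pixels, all of grey level $a$. The *object* $O$ is its complement. At most $n^{0.9}$ edges join $O$ to $B$. The grey levels $I_x$, $x\in O$, are independent with a common expectation $m$. With $Q$ the parameter of the merging predicate, we assume throughout:

- **(A1) Full support.** Each pixel of $O$ takes each grey level with probability at least $p>0$.
- **(A2) Contrast.** For all $x\in O$ and all real $\lambda$, $\mathbf E\,e^{\lambda(I_x-m)}\le e^{\lambda^2\sigma^2/2}$, where $|a-m|\ge10\sigma$ and $g\ge\max(48\sigma+5,\,4\sigma\sqrt Q)$.

For $g=256$ and the value $Q=32$ used in [2], the last condition holds whenever $\sigma\le5$. Section 6 alone needs a further assumption.

- **(A3) Percolation.** The pixels of $O$ have a common law $\mu$, and there is an integer $t\ge1$ with the following property. Call an edge *low* if its key is less than $t$, and *high* if its key exceeds $t$. Fill $\mathbb Z^2$ with independent pixels of law $\mu$. Then the probability that a path of low edges from a given pixel reaches distance $r$ decays exponentially in $r$. The same holds for a path of the dual lattice that crosses only high edges.

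In words, long connections appear during bucket $t$. Let $p_c$ be the site percolation threshold of $\mathbb Z^2$, so that $1/2<p_c<0.68$ [9, 10]. Assumption (A3) holds with $t=1$ if every grey level has probability below $p_c$ while two consecutive levels together have probability above $p_c$. Indeed, a low path then has constant grey level, and a high dual path runs along an 8-connected set of pixels avoiding those two levels. Both are subcritical site percolations, which decay exponentially [9].

For example, take a Gaussian of mean $100.5$ and variance $1$, rounded and clipped to $\{1,\dots,256\}$. All three assumptions hold with $\sigma=2$, $Q=32$ and any $a\ge121$.

We let $n$ be large with $g,Q,p,\sigma$ fixed, and also $\mu$ under (A3). The positive constants $c,C$ and those hidden in $\mathcal O$ depend only on these data, and may change from line to line.

## 3. Merging Predicate

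Write $\overline R$ for the average grey level of a region $R$. The predicate of [2] merges $R$ and $R'$ when $|\overline R-\overline{R'}|\le b(|R|)+b(|R'|)$, where

$$b(r)=g\sqrt{\frac1{2Qr}\Big(\ln\frac2{\delta'}+g\ln(r+1)\Big)},\qquad \delta'=1/n^2 .$$

The function $b$ is decreasing, and (A2) gives $b(r)^2\ge16\sigma^2(\ln n)/r$. Define

$$k_0=\min\{r:b(r)<g\},\qquad k_1=\min\{r:b(r)<6\sigma\}.$$

Both are $\Theta(\ln n)$. A test involving a region with fewer than $k_0$ pixels is always accepted.

**Lemma 1** *With probability $1-\mathcal O(1/n)$, the following hold for all connected regions.*

*(a) A test between two regions inside $O$ is accepted if one of them has fewer than $k_1$ pixels.*

*(b) A test is rejected if one region lies inside $O$ and has at least $k_1$ pixels, while the other consists of $B$ and at most $n^{0.99}$ further pixels.*

**Proof:** Let $h(r)=\sqrt{4\sigma^2+b(r)^2/4}$. A given set $R\subseteq O$ of $r$ pixels has $|\overline R-m|>h(r)$ with probability at most $2e^{-2r}n^{-2}$. There are at most $n(27/4)^r$ connected sets of $r$ pixels [11], and $27/4<e^2$. So with probability $1-\mathcal O(1/n)$, every connected $R\subseteq O$ satisfies $|\overline R-m|\le h(|R|)$.

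We have $h(r)-b(r)\le2\sigma$ for all $r$, and $b(r)-h(r)\ge(6-\sqrt{13})\sigma>2\sigma$ for $r<k_1$. This gives (a).

For $r\ge k_1$ we have $h(r)+b(r)<(\sqrt{13}+6)\sigma<9.7\sigma$. The second region in (b) has average $a+o(1)$ and threshold $b=o(1)$. Since $|a-m|\ge10\sigma$, this gives (b). □

## 4. Algorithm and Analysis

PSIS starts from single pixels and goes once through the edges by increasing key. At each edge it applies the predicate to the regions of the two ends, if they differ. The edges of key $j$ form *bucket* $j$, and a *tie rule* orders each bucket.

Every test in bucket $0$ is accepted, so the order of that bucket does not affect the result. We may thus suppose that the edges inside $B$ are tested before all others. A pixel of $O$ is *lost* if it ends in the region containing $B$.

At any moment, the edges tested so far form a graph, whatever the outcomes of the tests. We call its components *clusters*. Each region lies in one cluster. A cluster is *free* if it does not contain $B$. Fix $k\in\{k_0,k_1\}$, and call a cluster *small* if it has fewer than $k$ pixels, and *large* otherwise.

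We adapt two notions from invasion percolation [12]. The *pond* $P(x)$ of $x\in O$ is the last small cluster that contains $x$. Its *outlet* $e(x)$ is the edge whose test joins $P(x)$ to another cluster.

The *$k$-chain* of $v\in O$ starts with $x_0=v$. Given $x_i\in O$, look at the cluster on the far side of $e(x_i)$ just before this edge is tested.

- If that cluster is large, $x_{i+1}$ is the far end of $e(x_i)$. If $x_{i+1}\in B$, the chain stops and *reaches* $B$.
- If that cluster is small, the test creates a free cluster of between $k$ and $2k$ pixels. We call it a *seed*, and the chain *ends in this seed*.

Along a chain the outlets are tested earlier and earlier, the ponds are disjoint, and consecutive terms are at distance at most $k$. In particular:

> $(*)$ If $x$ belongs at some moment to a large free cluster, its chain stays in that cluster and ends in a seed.

Chains depend only on the order of the edges, but they control the segmentation.

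**Lemma 2** *(a) A pixel whose $k_0$-chain reaches $B$ is lost.*

*(b) Suppose that the conclusions of Lemma 1 hold, and that at most $n^{0.99}$ pixels have a $k_1$-chain reaching $B$. Then no other pixel is lost.*

**Proof:** For $k=k_0$, all tests inside a pond are accepted, and so is the test of its outlet. This proves (a).

Let $k=k_1$. Call a region *safe* if it lies in $O$ and has at least $k_1$ pixels. Consider the run before the first merge, if any, of a safe region with the region of $B$. By Lemma 1(a), every small cluster is a single region.

We claim that a pixel $x$ whose chain ends in a seed lies in a safe region once $e(x)$ has been tested. By induction on time, the region across $e(x)$ is either a small cluster or a safe region. In both cases Lemma 1(a) accepts the test, and the union is safe.

Hence the region of $B$ has so far gained only pixels whose chain reaches $B$. There are at most $n^{0.99}$ of them, so Lemma 1(b) forbids that first merge. □

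To break ties at random, shuffle the list of edges before the stable sort. This takes linear time.

**Theorem 1** *Assume (A1) and (A2), and order each bucket uniformly at random. With probability $1-\mathcal O(1/n)$, every lost pixel is within distance $\mathcal O(\ln^3n)$ of $B$.*

**Proof:** We use the classical count of descending chains (see [13]). Fix the image and let $k=k_1$. There are at most $2n(C_0k^2)^j$ sequences of $j$ distinct edges with consecutive distances at most $k$, for an absolute constant $C_0$. If such a sequence lies in one bucket, it is tested in reverse order with probability $1/j!$.

For $j=\lceil10C_0k^2\rceil$, the probability that this happens to some sequence is at most $2ne^{-j}\le1/n$. Otherwise every chain has at most $gj$ steps, and travels a distance at most $gjk=\mathcal O(\ln^3n)$. Only $n^{0.9+o(1)}$ pixels of $O$ are that close to $B$, so Lemma 2(b) applies. □

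## 5. Fixed Tie Rules

A *fixed* tie rule is a list of all edges, chosen before the noise is drawn, which orders every bucket. It may depend on the shape of $O$. This Section proves the following Theorem.

**Theorem 2** *Assume (A1) and (A2), and use any fixed tie rule. With probability $1-\mathcal O(1/n)$, every lost pixel is within distance*
$$\exp\big(C\sqrt{\ln n}\,(\ln\ln n)^2\big)$$
*of $B$. The constants do not depend on the rule.*

Let $k=k_1$ and $t_0=\lfloor6\sigma\rfloor$. Since $4(2t_0+1)<g$, any pixel can be given a grey level that differs by more than $t_0$ from those of all its neighbors. We call this *isolating* the pixel. Isolating the pixels of a set one after another leaves all of them isolated.

The plan is to stop a chain by isolating few pixels. The graph of tested edges may be very irregular, so we first need a cheap cut in an arbitrary subgraph of the grid. We obtain it by ball growing, as in [14].

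**Lemma 3** *Let $H$ be a subgraph of the grid in which the component of $x$ has at least $k$ pixels. There is a set $U\ni x$, connected in $H$, with $k\le|U|\le4k$ and with at most $8\sqrt k\ln k$ outside neighbors in $H$.*

**Proof:** Let $\lambda=2(\ln k)/\sqrt k$. In any subgraph of the grid, a ball of radius $\lfloor\sqrt k\rfloor$ for the graph distance has at most $3k$ pixels. For large $k$ we have $(1+\lambda)^{\lfloor\sqrt k\rfloor}>3k$. So around every pixel there is a ball $A$ with $|A|\le3k$ and at most $\lambda|A|$ outside neighbors.

Take such a ball around $x$. While the union $U$ of the balls taken has fewer than $k$ pixels, pick an outside neighbor of $U$, and add such a ball around it in $H\setminus U$. At the end $k\le|U|\le4k$. The balls are disjoint, and each outside neighbor of $U$ was counted for one of them. There are thus at most $4k\lambda$ such neighbors. □

Fix $x\in O$. Let $E_i$ be the event that $e(x)$ has key at most $t_0$ and that the chain of $x$ has terms $x_0,\dots,x_i$, all farther than $5k$ from $B$.

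**Lemma 4** *For $i\ge1$, $\Pr(E_{i+4k})\le(1-1/M)\Pr(E_i)$, where $M=\exp(C\sqrt k\ln^2k)$.*

**Proof:** Take an image in $E_i$, and let $H$ be the graph of the edges tested before $e(x_{i-1})$. The component of $x_i$ in $H$ is large. Let $U$ be given by Lemma 3 at $x_i$, and let $Z$ be its set of outside neighbors in $H$. Both sets are within distance $4k$ of $x_i$, hence in $O$. Form a new image by isolating the pixels of $Z$.

The edges touching $Z$ now have keys above $t_0$. The other edges keep their keys and, because the tie rule is fixed, their relative order. So up to the test of $e(x_0)$, the graph of tested edges is the old one without the edges touching $Z$.

Let $j<i$, and consider the moment just before $e(x_j)$ is tested. In the old image, $P(x_j)$ was then a small cluster while $U\cup Z$ lay in a large one. So none of these ponds meets $Z$, and none of their outlets touches $Z$. In the new image, $P(x_j)$ is therefore still a cluster at that moment. The cluster across $e(x_j)$ is still large, since it contains $U$ through the intermediate ponds and outlets.

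Thus the new image is in $E_i$, with the same $x_0,\dots,x_i$. Moreover, $U$ is now a large free cluster just before $e(x_{i-1})$ is tested. By $(*)$ the rest of the chain stays in $U$, so the new image is not in $E_{i+4k}$.

Put $z=8\sqrt k\ln k$. By (A1), the new image has at least $p^z$ times the probability of the old one. It also determines $x_i$, and the old image differs from it in at most $z$ pixels within distance $4k$ of $x_i$. So at most $(Cgk^2)^z$ old images lead to the same new one. Summing over images gives $\Pr(E_i)\le M\Pr(E_i\setminus E_{i+4k})$. □

It remains to handle outlets with keys above $t_0$.

**Lemma 5** *Let $r=k+\lceil2\ln n\rceil$. With probability $1-\mathcal O(1/n)$, every chain that starts at a pixel $v$ farther than $2r$ from $B$, and reaches $B$, has a term within distance $r$ of $v$ whose outlet has key at most $t_0$.*

**Proof:** Call $x\in O$ *typical* if $|I_x-m|\le3\sigma$. This fails with probability at most $2e^{-9/2}<1/40$. Edges between typical pixels have keys at most $t_0$.

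Suppose that the conclusion fails for $v$. The first ponds of its chain then contain a path from $v$ to distance $r$, all of whose pixels are in small clusters at the end of bucket $t_0$. Cut the box of radius $r$ around $v$, clipped to $I$, by a horizontal or vertical line through $v$, so that part of this path crosses one half from the line to the opposite side.

No path of typical pixels crosses that half in the other direction. Indeed, it would have more than $k$ pixels and would meet the first path. By planar duality, $O$ contains an 8-connected path of $r$ distinct atypical pixels. This has probability at most $n(8/40)^r\le1/n$. □

For $i=\lceil20kM\ln n\rceil$, Lemma 4 gives $\Pr(E_i)\le n^{-2}$ for each $x$. Combining this with Lemma 5, we find that with probability $1-\mathcal O(1/n)$, every pixel whose $k_1$-chain reaches $B$ is within distance $\mathcal O(k^2M\ln n)$ of $B$. There are at most $n^{0.9+o(1)}$ such pixels, and Lemma 2(b) completes the proof of Theorem 2.

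## 6. Ties in Scanning Order

In the *scanning order*, pixels are visited row by row from the top, and each lists the edges to its left and upper neighbors. Everything below also holds if it lists the edges to its right and lower neighbors.

**Theorem 3** *Assume (A1), (A2) and (A3), and break ties in scanning order. Let $O$ be a rectangle that does not touch the border of $I$. Let $v$ be a pixel in its $d$-th row from the top, at distance at least $d\ln^3n$ from its vertical sides and at least $\ln^2n$ from its bottom side.*

*(i) If $d\le e^{c\sqrt{\ln n}}$, then $v$ is lost with probability at least $1-e^{-c\sqrt{\ln n}}$.*

*(ii) If $d\ge e^{C\sqrt{\ln n}}$, then $v$ is lost with probability $\mathcal O(1/n)$.*

Number the rows downwards, with the top row of $O$ as row $1$. We use an auxiliary infinite image. Its rows $\le0$ have grey level $a$, and its rows $\ge1$ extend $O$ by independent pixels of law $\mu$. It agrees with $I$ around any pixel of $O$ that is away from the left, right and bottom sides.

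### 6.1. Islands

Let $y\in\{1,2,\dots,\infty\}$. An edge is *$y$-early* if it is low, or if it has key $t$ and both ends in rows $<y$. It is *$y$-late* if it is not low and has both ends in rows $>y$. A *$y$-island* is a finite set of pixels in rows $\ge1$ that is connected without $y$-late edges, and that no $y$-early edge leaves.

While row $y$ is scanned in bucket $t$, all $y$-early edges have been tested and no $y$-late edge has. (We count a scan of row $0$ as part of row $1$.) In later buckets the same is true with $y=\infty$. From bucket $t$ on, every free cluster away from the three sides is therefore an island.

To show that large islands are rare, we need paths going upwards. A *ray of length $\ell$* from a pixel $z$ is a path without high edges from $z$ to the row $\ell$ above it. It must stay between these two rows, and within $\ell+C_1$ columns of $z$.

**Lemma 6** *For a suitable constant $C_1$, a given pixel of an i.i.d. image of law $\mu$ starts a ray of length $\ell$ with probability at least $c$, for every $\ell$.*

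**Proof:** Consider the trapezoid of height $\ell$ whose base has $2j+1$ pixels and which widens upwards by one pixel per row on each side. If no path without high edges joins its base to its top, a high dual path joins its two sides. Starting at height $i$, such a path has diameter at least $i+j$.

By (A3) this has probability at most $\sum_{i\ge0}Ce^{-c(i+j)}$, which is at most $1/2$ for a large constant $j$. A union bound over the base and translation invariance give the Lemma, with $C_1=2j$ and $c=1/(4j+2)$. □

**Lemma 7** *For every $y$, a given pixel belongs to a $y$-island of diameter at least $r$ with probability at most $Ce^{-cr}$. The constants do not depend on $y$.*

**Proof:** We use a Peierls argument on blocks. Choose a large integer $w_0$, then a much larger $w$, and let $s=w^2$. Cut the plane into vertical *slabs* of $s$ columns, and each slab into $s\times s$ *blocks*.

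*Gates.* Let $y$ be finite. Given a column, call its pixels in rows $y,\dots,y+w_0$ the *stem*. The column has a *$y$-gate* if both of the following hold.

- (G1) A path of $y$-early edges, staying within distance $11w$ of the stem, ends by running down the stem. It starts in row $0$ if $y\le10w$, and in row $y-5w$ otherwise.
- (G2) No low path of diameter at most $w$, lying in rows $>y$ and avoiding the stem, joins row $y+1$ to the part of the column below the stem.

Both hold with probability at least some $c_0>0$ that is independent of $w$ and $y$. Consider (G1) first. If $y\le g+1$, give grey level $a$ to the column down to the end of the stem. Otherwise take a ray from the pixel just above the stem, and give the stem the grey level of that pixel. If $y>10w$, the ray goes up to row $y-5w$. If $y\le10w$, it goes up to row $g+1$, and we continue it to row $0$ by a vertical ramp with keys at most $1$. Besides the ray, at most $g+w_0+1$ grey levels are prescribed, so Lemma 6 and (A1) apply.

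Condition (G2) depends on pixels not used in this construction. It fails with probability at most $\sum_{j\ge w_0}Ce^{-cj}\le1/2$.

Say that a slab has a $y$-gate if one of its columns farther than $11w$ from its sides has one. A slab offers $\lfloor w/30\rfloor$ independent trials. So it has a $y$-gate with probability tending to $1$ as $w\to\infty$, uniformly in $y$.

*Bad blocks.* We single out one or two *bands* of rows, each served by a type of gate.

- If $y\le10w$, the only band is rows $0$ to $y+2w$, served by $y$-gates.
- If $y>10w$, one band is rows $0$ to $2w$, served by $5w$-gates. For finite $y$ a second band is rows $y-2w$ to $y+2w$, served by $y$-gates.

In all cases the gate paths consist of $y$-early edges. A block is *rough* if, within distance $s$ of it and in rows $\ge1$, there is a low path or a high dual path of diameter $w$. It is *bad* if it is rough, or if it meets a band for which its slab has no gate. Badness depends only on pixels a bounded number of blocks away, and its probability tends to $0$ as $w\to\infty$, uniformly in $y$.

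Let $S$ be a $y$-island of diameter at least $r$. We may assume $r\ge20s$. Its outer contour is a dual circuit that crosses no $y$-early edge. Let $\partial S$ be the set of pixels of $S$ along this contour.

A pixel of $\partial S$ outside the bands lies in a rough block. If it is above row $y$, the nearby contour gives a high dual path of diameter $w$. If it is below row $y$, a path in $S$ without $y$-late edges gives a low path of diameter $w$.

*Every slab that $S$ crosses contains a bad block meeting $\partial S$.* Suppose not. Within this slab, $\partial S$ then lies in the bands, and each band that it visits has a gate. Draw a path in the slab from row $0$ downwards that uses the gate path for each visited band and otherwise avoids those bands. Let it end at the foot of the stem if a $y$-gate is used, and let it go down forever if not.

A path can get inside the contour only through an edge that ends in $\partial S$ and is not $y$-early. So our path avoids $S$. If it goes down forever, $S$ cannot cross the slab.

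Otherwise, take a crossing of the slab in $S$ without $y$-late edges. It must meet the column of the stem at a pixel $z$ below the stem. This column also has a pixel of $\partial S$ at or below $z$. That pixel lies in the band, so it is within distance $2w$ of $z$.

Follow the crossing from $z$ until it reaches row $y+1$ or attains diameter $w$. This piece is a low path. The first outcome violates (G2), and the second makes a block meeting $\partial S$ rough. This proves the claim.

*Counting.* The blocks meeting $\partial S$ form an 8-connected set of $j\ge r/s$ blocks, spanning some number $W$ of slabs. At most $4W$ of them meet a band, and the others are bad. By the claim, at least $W-2$ of them are bad. The number of bad ones is thus at least
$$\max(j-4W,\;W-2)\ \ge\ (j-8)/5\ \ge\ j/10 .$$

The contour surrounds the given pixel. So there are at most $C_2^{\,j}$ choices for this set of blocks and its bad subset, where $C_2$ is an absolute constant. An absolute fraction of any set of blocks are far enough apart to be independent. For $w$ large, the probability for each $j$ is therefore at most $2^{-j}$. Summing over $j\ge r/s$ proves the Lemma. □

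### 6.2. Erosion

We first confine the chains of $v$. Let the *window* be the set of pixels in rows $0$ to $d+C\ln n$ and within $Cd\ln^2n$ columns of $v$.

**Lemma 8** *With probability $1-\mathcal O(1/n)$, every low path in rows $\ge1$ of the auxiliary image that meets $O$ has diameter $\mathcal O(\ln n)$, and the $k_0$-chain and $k_1$-chain of $v$ stay in the window.*

**Proof:** Apply (A3) and Lemma 7, with a union bound over the pixels of $O$ and over $y\le n$ and $y=\infty$. We may then assume that all these low paths and islands have diameter $\mathcal O(\ln n)$.

Take an initial part of a chain that stays farther than $2k$ from the left, right and bottom sides of $O$. Split it into consecutive runs. The first run has the outlets of key above $t$. Then comes one run for each row $y$ whose scan tests outlets of key $t$. The last run has the outlets of key below $t$.

The union of the ponds of a run is, respectively, an $\infty$-island, a $y$-island, or a set connected by low edges. So every run has diameter $\mathcal O(\ln n)$. The rows $y$ decrease along the chain, and the first is at most $d+\mathcal O(\ln n)$. Hence there are at most $d+\mathcal O(\ln n)$ runs, and this part of the chain stays in the window. The next term is then also far from the three sides, and the Lemma follows by induction. □

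We can now prove Theorem 3(i). If $v$ is not lost, its $k_0$-chain ends in a seed, by Lemma 2(a). On the event of Lemma 8, this seed is within distance $2k_0$ of the window. It has diameter at least $\sqrt{k_0}-1$. It is either connected by low edges, or a $y$-island with $y=\infty$ or $y\le d+\mathcal O(\ln n)$.

By (A3), Lemma 7 and a union bound, $v$ is therefore not lost with probability at most
$$(d\ln n)^{C}e^{-c\sqrt{k_0}}+\mathcal O(1/n).$$
Since $k_0=\Theta(\ln n)$, this proves (i), with a smaller constant $c$.

### 6.3. Where Erosion Stops

We prove Theorem 3(ii). Let $k=k_1$. Section 5 showed that the hypotheses of Lemma 2(b) hold with probability $1-\mathcal O(1/n)$. It suffices to bound the probability that the event of Lemma 8 holds and the chain of $v$ reaches $B$. It must then do so through the top side of $O$.

Grow a set from $v$ by repeatedly adding the far end of the earliest edge that leaves it. If the chain of $v$ reaches $B$, this procedure adds exactly $P(x_0),P(x_1),\dots$ before meeting $B$. Indeed, $P(x_i)$ is connected by edges earlier than $e(x_i)$, and $e(x_i)$ is the earliest edge leaving $P(x_0)\cup\dots\cup P(x_i)$. Every pixel added before $B$ is met then has a chain reaching $B$.

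For $d/2\le y<d$, let $z$ be the first pixel added in row $y$. It is determined by the rows $\ge y$. Suppose that $z$ is within distance $k$ of the window, and let $u=\lceil C_3\sqrt k\,\rceil$ for a large constant $C_3$. The *corridor* consists of the $u$ pixels above $z$. The *chamber* is the $u\times u$ square standing on the corridor, with the middle pixel $z'$ of its bottom row just above the corridor. There is a *trap* at row $y$ if the following hold.

- (T1) The corridor has the grey level of $z$, except that its top $g$ pixels form a ramp to $z'$ with keys at most $1$.
- (T2) Inside the chamber, $z'$ is joined to at least $k$ pixels without high edges.
- (T3) The pixels above row $y$ that border the corridor or the chamber have only high edges.
- (T4) Among the remaining pixels above row $y$ and within distance $\ln^2n$ of $z$, no low path has diameter at least $u/4$.

**Lemma 9** *Given the rows $\ge y$, there is a trap at row $y$ with probability at least $e^{-C\sqrt k}$.*

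**Proof:** By (A3), with probability $1-o(1)$, (T4) holds and the chamber has no high dual path of diameter at least $\sqrt u$. By planar duality, all paths in the chamber that have no high edge and have diameter at least $3\sqrt u$ are then joined to each other there without high edges.

Whether a pixel starts a ray of length $\lceil3\sqrt u\,\rceil$ depends only on pixels within distance $\mathcal O(\sqrt u)$. By Lemma 6 and Chebyshev's inequality, with probability $1-o(1)$ at least $cu^2$ pixels start such a ray inside the chamber. We choose $C_3$ so that $cu^2\ge k$. The pixel $z'$ also starts one with probability at least $c$. So (T2) and (T4) hold together with probability bounded away from zero.

These two events do not involve the $\mathcal O(u)$ pixels of the corridor and the border. Typical pixels percolate and low edges do not, so $t\le t_0$. We can therefore always meet (T1), and then (T3) by isolating the border pixels. By (A1) this costs a factor $p^{\mathcal O(u)}$. □

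Suppose that there is a trap at row $y$. Stop the algorithm when bucket $t$ has been scanned down to row $y-\lfloor u/2\rfloor$. By (T1) and (T2), the cluster of $z$ is large.

It is also free. By (T3), the only tested edge leaving the corridor and the chamber is the edge to $z$. The pixels joined to $z$ by low paths outside the corridor are within distance $\mathcal O(\ln n)$ of $z$, by Lemma 8. By (T4) they rise at most $u/4+1$ rows above $y$, so no edge of key $t$ touching them has been tested. Hence the cluster contains nothing else. By $(*)$ the chain of $z$ ends in a seed, so the chain of $v$ cannot reach $B$.

Now try the rows $y=d-i\lceil2\ln^2n\rceil$ for $1\le i\le d/(5\ln^2n)$. The outcome of each trial is determined by the rows on which the next trial is conditioned. By Lemma 9, the probability that every $z$ is within distance $k$ of the window and no trial gives a trap is at most
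$$\big(1-e^{-C\sqrt k}\big)^{\lfloor d/(5\ln^2n)\rfloor}.$$
This is below $1/n$ when $d\ge e^{C\sqrt{\ln n}}$ with a larger constant $C$. The proof of Theorem 3 is complete.

## 7. Discussion

Under (A1)–(A3), the tie rule can decide whether an object is found. Take a rectangle of height $h=\lfloor e^{c\sqrt{\ln n}}\rfloor$ and width $h^2$, with $c$ as in Theorem 3. With probability tending to one, PSIS loses a fraction $1-o(1)$ of it when ties are in scanning order. It loses a fraction $o(1)$ when they are shuffled.

The results also translate into the error measure of [2]. If $\ell$ pixels are lost, that error lies between $|a-m|\ell/n$ and twice this value. For two true regions, the bound stated in [2] for the ideal order is $\mathcal O(\sqrt{(\ln n)/n})$. For a centered square whose side is half that of the image, Theorem 3 shows that the scanning order has error at least $e^{c\sqrt{\ln n}}/\sqrt n$ with probability tending to one. This exceeds the ideal bound by more than any power of $\ln n$. By Theorem 1, shuffling gives $\mathcal O((\ln^3n)/\sqrt n)$.

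Our statements are asymptotic and concern grey-level images with a noiseless background. The constant $c$ that we obtain in Theorem 3 is very small when $p$ is, so we do not predict the size of the effect at ordinary resolutions. We have not treated noisy backgrounds, and we do not know whether the factor $(\ln\ln n)^2$ in Theorem 2 can be removed.
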